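\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Information Leakage for Equality\\ at Every Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the information leakage of classical protocols that compute equality on $n$ bits with two-sided error $\epsilon$ in the simultaneous message passing (SMP) model, with no randomness shared between the two players. Writing $\kappa=(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}$, we prove the finite size lower bound $2\sqrt{\kappa\,(n-\log(2n/\epsilon))}$ for $0<\epsilon<1/2$ and $n\geq\log(2n/\epsilon)$. The coefficient of $\sqrt n$ is at least $16$ times that in the bound of Arrazola and Touchette. At $\epsilon=0.01$ it rises from $0.204$ to more than $5.09$, and we give a protocol showing that it cannot be raised to $5.14$. The optimal leakage is $(2+o(1))\sqrt{n\log(1/\epsilon)}$ when $\epsilon\to0$ with $\log(1/\epsilon)=o(n)$, and it is $\Theta(\min\{n,\sqrt{\kappa n}\})$ uniformly over all $n$ and all $\epsilon<1/2$. The lower bound also holds if one player is quantum and, up to lower order terms, if leakage is measured on independent uniform inputs. The proof uses no message compression. It obtains a hard input distribution by maximizing entropy minus a multiple of one player's leakage.
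\end{abstract}

\section{Introduction}

In the simultaneous message passing (SMP) model, Alice holds $x\in\{0,1\}^n$, Bob holds $y\in\{0,1\}^n$, and a referee must evaluate a function of $(x,y)$ from one message sent by each of them. The two players have no common randomness. We consider the equality function $EQ_n$, and ask how much the referee must learn about the inputs in order to decide whether $x=y$ with error at most $\epsilon$. This quantity is the information leakage $IL(EQ_n,\epsilon)$.

For constant error, the classical communication complexity is $\Theta(\sqrt n)$~\cite{Amb96,NS96,BK97}, and so is the classical leakage~\cite{CSWY01}. Quantum fingerprinting needs only $O(\log n)$ qubits~\cite{BCWW01}, and its coherent state version~\cite{AL14} has been implemented~\cite{GXY16}. To certify that such an experiment leaks less than every classical protocol, one needs explicit constants. Arrazola and Touchette~\cite{AT16} obtained them by reducing leakage to communication. With $\gamma=1/2-\epsilon$ and optimal parameters, the leading term of their main theorem is
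\begin{align}
\label{eq:old}
\tfrac12\,\gamma^2\sqrt{2n\log e},
\end{align}
just under $0.204\sqrt n$ at $\epsilon=0.01$. We know of no better explicit bound on leakage. For communication, they prove a bound with leading term $2\gamma\sqrt{2n\log e}$, and Guan et al.~\cite{GXY16} prove the bound $(1-2\sqrt\epsilon)\sqrt{n/(2\ln2)}-1$. All these coefficients stay bounded as $\epsilon\to0$. Tight bounds on communication for small error were left open by Lalonde, Mande and de Wolf~\cite{LMW21}.

In this work, we replace (\ref{eq:old}) by $2\sqrt{\kappa(\epsilon)n}$, where
\begin{align}
\kappa(\epsilon)=(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon},
\end{align}
with an explicit finite size correction. We then construct protocols which show that, as $n\to\infty$, the new bound is within $1\%$ of the optimum at $\epsilon=0.01$, and within a factor $2.66$ for every fixed $\epsilon\in(0,1/2)$. It is asymptotically exact when $\epsilon\to0$ with $\log(1/\epsilon)=o(n)$, for communication as well as for leakage. In that range, this answers the classical part of the question in Ref.~\cite{LMW21}. We also find the order of $IL(EQ_n,\epsilon)$ for all $n$ and $\epsilon$ simultaneously.

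The closest earlier argument is due to Bottesch, Gavinsky and Klauck~\cite{BGK15}, and we borrow their strategy: find a distribution of high entropy such that the two messages are only weakly correlated when both players receive the same sample. They construct it by conditioning on many copies of one message, and deduce an $\Omega(\sqrt n)$ communication bound that allows one player to be quantum. Fischer, Meir and Oshman~\cite{FMO18} adapted the method to asymmetric errors using binary relative entropy. Our new step is a variational choice of the distribution. It depends only on leakage, bounds the largest probability directly, and loses no constant factor.

\paragraph{Organization} Sections~\ref{sec:prelim} and~\ref{sec:il} set up the model and the measure of leakage. Section~\ref{sec:lower} states the lower bound and derives it from four lemmata, and Section~\ref{sec:upper} treats the upper bounds in the same way. Section~\ref{sec:exp} describes consequences for quantum fingerprinting. The lemmata are proved in the Appendix.

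\section{Preliminaries}
\label{sec:prelim}

Logarithms are in base $2$. We write $H$ for entropy, $I$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy. Registers have finite but arbitrary size.

\subsection{Classical and Hybrid Protocols}

As in Ref.~\cite{AT16}, every party has private randomness, and each player may also share randomness with the referee. Let $A$ consist of Alice's message and the randomness she shares with the referee, and define $B$ likewise for Bob. On input $(x,y)$, the registers $A$ and $B$ are independent, with distributions $P_x$ and $Q_y$. The referee sees $AB$ and accepts with overall probability $\acc(x,y)$. The protocol computes $EQ_n$ with error $\epsilon$ if
\begin{align}
\acc(x,x)\geq1-\epsilon\ \text{ for all }x,\qquad \acc(x,y)\leq\epsilon\ \text{ for all }x\neq y.
\end{align}
We write $CC_{priv}(EQ_n,\epsilon)$ for the least total message length of such a protocol that uses only private randomness.

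In a \emph{hybrid} protocol, $A$ is still classical, but $B$ is a quantum register in state $Q_y$. It includes the referee's part of any entanglement he shares with Bob. The referee may perform any measurement on $AB$. Classical protocols are a special case.

\subsection{Binary Relative Entropy}

Let $d(p\|p')=p\log\frac{p}{p'}+(1-p)\log\frac{1-p}{1-p'}$. Then $\kappa(\epsilon)=d(1-\epsilon\|\epsilon)$, with $\kappa(0)=\infty$. Taylor's theorem in the variable $p$ gives
\begin{align}
\label{eq:taylor}
2(p-p')^2\log e\;\leq\; d(p\|p')\;\leq\;\frac{(p-p')^2\log e}{2\min_w w(1-w)},
\end{align}
where $w$ ranges between $p$ and $p'$. Throughout, $\gamma=1/2-\epsilon$, so that
\begin{align}
\label{eq:pinsker}
\kappa(\epsilon)\geq 8\gamma^2\log e.
\end{align}

\section{Information Leakage in the SMP Model}
\label{sec:il}

\subsection{Definition of Information Leakage}

\begin{definition}[\cite{AT16}]
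The leakage of a protocol $\Pi$ on inputs $XY$ with distribution $\pi$ is $IL(\Pi,\pi)=I(XY;AB)$, and $IL(\Pi)=\max_\pi IL(\Pi,\pi)$. The infimum of $IL(\Pi)$ over classical protocols computing $EQ_n$ with error $\epsilon$ is denoted by $IL(EQ_n,\epsilon)$.
\end{definition}

The referee's private randomness is omitted because it is independent of $XYAB$. We use the same expressions for a hybrid protocol $\Pi$, and write $IL(\Pi,\unif)$ for the leakage on independent uniform inputs. Since a message cannot reveal more than its length, $IL(EQ_n,\epsilon)\leq CC_{priv}(EQ_n,\epsilon)\leq 2n$.

\subsection{Characterization by Capacities}

For a distribution $\mu$ on $\{0,1\}^n$, a subscript $\mu$ refers to the experiment in which \emph{both} players receive the same $X\sim\mu$. For nonempty $S\subseteq\{0,1\}^n$, let
\begin{align}
C_A(S)=\max_\mu I_\mu(X;A),\qquad C_B(S)=\max_\mu I_\mu(X;B),
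\end{align}
where $\mu$ ranges over distributions on $S$. We omit $S$ when it is $\{0,1\}^n$. Subadditivity of entropy gives $I(XY;AB)\leq I(X;A)+I(Y;B)$, with equality for independent inputs. Hence, as observed in Ref.~\cite{AT16},
\begin{align}
\label{eq:sum}
IL(\Pi)=C_A+C_B.
\end{align}

Put $Q_\mu=\sum_x\mu(x)Q_x$. For any distribution or state $Q$, we have the identity $\sum_x\mu(x)D(Q_x\|Q)=I_\mu(X;B)+D(Q_\mu\|Q)$. Therefore
\begin{align}
\label{eq:ref}
I_\mu(X;B)\leq\sum_x\mu(x)D(Q_x\|Q),\qquad\text{with equality if }Q=Q_\mu.
\end{align}
The same holds for $A$.

\section{Information Leakage Lower Bound}
\label{sec:lower}

Our main result is the following.

\begin{theorem}
\label{thm:lower}
Let $\epsilon\in(0,\frac12)$, and let $\Pi$ be a classical or hybrid protocol computing $EQ_n$ with error $\epsilon$. Then
\begin{align}
IL(\Pi)&\geq 2\sqrt{\kappa(\epsilon)\Big(n-\log\frac{2n}{\epsilon}\Big)},\label{eq:main}\\
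IL(\Pi,\unif)&\geq \frac{2n}{n+2}\sqrt{\kappa(\epsilon)\Big(n-\log\frac{2n(n+1)^2}{\epsilon}\Big)},\label{eq:mainunif}
\end{align}
each whenever the quantity under its square root is nonnegative. In particular, (\ref{eq:main}) is a lower bound on $IL(EQ_n,\epsilon)$.
\end{theorem}

By (\ref{eq:pinsker}), the coefficient $2\sqrt{\kappa(\epsilon)}$ of $\sqrt n$ is at least $4\gamma\sqrt{2\log e}$. It thus exceeds the coefficient in (\ref{eq:old}) by a factor of at least $8/\gamma\geq16$. It is also at least twice the coefficient in the \emph{communication} bound of Ref.~\cite{AT16}.

\subsection{Sketch of Proof}

Suppose that $\mu$ gives small probability to every string. Two independent samples from $\mu$ then almost always differ, so the referee distinguishes the joint law of $AB$ on equal inputs from the product of its marginals. This forces $I_\mu(A;B)$ to be at least about $\kappa(\epsilon)$.

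We choose $\mu$ to maximize $H(\mu)-\lambda I_\mu(X;B)$, with $\lambda$ slightly below $n/C_B$. The maximizer has Gibbs form, which shows that all its probabilities are small. Conditioning on $A$ lowers $H(\mu)$ by at most $C_A$ on average, and lowers $I_\mu(X;B)$ by exactly $I_\mu(A;B)$ on average. As conditioning cannot improve on a maximizer, $\lambda I_\mu(A;B)\leq C_A$. So $C_AC_B$ is at least about $\kappa(\epsilon)n$.

\subsection{Statement of Lemmata}

In this subsection, $\Pi$ is a classical or hybrid protocol computing $EQ_n$ with error $\epsilon\in[0,\frac12)$, and $S\subseteq\{0,1\}^n$ is nonempty. The proofs are in Appendix~\ref{app:lower}.

The first lemma provides the hard distribution. Its two ingredients are familiar in information theory, from Blahut's alternating optimization~\cite{Bla72} and from the treatment of strong data processing inequalities by convex envelopes~\cite{AGKN13}.

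\begin{lemma}
\label{lem:prior}
For any $\lambda\geq0$, there is a distribution $\mu$ on $S$ such that
\begin{align*}
\max_x\mu(x)\leq\frac{2^{\lambda C_B(S)}}{|S|}\qquad\text{and}\qquad \lambda I_\mu(A;B)\leq C_A(S).
\end{align*}
\end{lemma}

The second turns correctness into correlation. For $\eta\in(0,1)$, let
\begin{align}
\kappa_\eta(\epsilon)=d\big(1-\epsilon\,\big\|\,\epsilon+\eta(1-2\epsilon)\big).
\end{align}

\begin{lemma}
\label{lem:test}
If $\max_x\mu(x)\leq\eta<1$, then $I_\mu(A;B)\geq\kappa_\eta(\epsilon)$.
\end{lemma}

Together they give a tradeoff between the leakages of the two players.

\begin{lemma}
\label{lem:product}
For any $\eta\in(0,1)$,
\begin{align}
\label{eq:product}
C_A(S)\,C_B(S)\geq\kappa_\eta(\epsilon)\log(\eta|S|).
\end{align}
If $\epsilon>0$, then also
\begin{align}
\label{eq:product2}
C_A(S)\,C_B(S)\geq\kappa(\epsilon)\Big(\log|S|-\log\frac{2n}{\epsilon}\Big).
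\end{align}
\end{lemma}

The last lemma passes from uniform inputs to worst-case inputs on a large set.

\begin{lemma}
\label{lem:unif}
There is a set $S$ with $|S|\geq2^n/(n+1)^2$ and
\begin{align*}
C_A(S)+C_B(S)\leq\frac{n+2}{n}\,IL(\Pi,\unif).
\end{align*}
\end{lemma}

Theorem~\ref{thm:lower} follows from (\ref{eq:product2}) and the inequality $a+b\geq2\sqrt{ab}$. For (\ref{eq:main}), take $S=\{0,1\}^n$ and use (\ref{eq:sum}). For (\ref{eq:mainunif}), take the set given by Lemma~\ref{lem:unif}.

\section{Information Leakage Upper Bounds}
\label{sec:upper}

The next theorem shows how close the lower bound is to the truth.

\begin{theorem}
\label{thm:tight}
\begin{enumerate}
\item[(a)] For all $n\geq1$ and $\epsilon\in[0,\frac12)$, with absolute implied constants,
\begin{align*}
IL(EQ_n,\epsilon)=\Theta\big(\min\{n,\sqrt{\kappa(\epsilon)n}\}\big).
\end{align*}
\item[(b)] If $n\to\infty$ and $\epsilon\to0$ with $\log(1/\epsilon)=o(n)$, then both $IL(EQ_n,\epsilon)$ and $CC_{priv}(EQ_n,\epsilon)$ are $(2+o(1))\sqrt{n\log(1/\epsilon)}$.
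\item[(c)] For fixed $\epsilon\in(0,\frac12)$ and $n\to\infty$,
\begin{align*}
1-o(1)\leq\frac{IL(EQ_n,\epsilon)}{2\sqrt{\kappa(\epsilon)n}}\leq2.66+o(1).
\end{align*}
Moreover, $5.09\sqrt n\leq IL(EQ_n,0.01)\leq5.14\sqrt n$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

\subsection{Sketch of Proof}

For small or moderate error, we start from the row and column protocols of Refs.~\cite{Amb96,BK97}. Each input is encoded as a matrix over $\F_q$. Alice sends a random combination of her rows and Bob a random combination of his columns, as in Freivalds' test~\cite{Fre77}. The referee can then compare one value of the two bilinear forms. A rank metric code makes this test reliable with little redundancy. Alice uses the allowance for two-sided error by sometimes sending nothing about her input.

For error close to $1/2$, that protocol leaks order $\sqrt{\gamma n}$, whereas the lower bound has order $\gamma\sqrt n$. To close the gap, Bob sends a very noisy table of the symbols in his codeword, in the spirit of a Bloom filter~\cite{Blo70}, and Alice points to one entry. The table is long but reveals little.

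\subsection{Statement of Lemmata}

The following hold for every $n\geq1$, and are proved in Appendix~\ref{app:upper}.

\begin{lemma}
\label{lem:rank}
For any $\epsilon\in(0,\frac12)$ and any prime power $q\geq(1-\epsilon)/\epsilon$,
\begin{align*}
IL(EQ_n,\epsilon)\leq2\sqrt{(1-2\epsilon)\frac{q\log q}{q-1}\,n}+2\log n+4\log q+1.
\end{align*}
\end{lemma}

\begin{lemma}
\label{lem:table}
For any $\gamma\in(0,\frac1{20}]$,
\begin{align*}
IL(EQ_n,\tfrac12-\gamma)\leq\min\big\{15\gamma\sqrt{n\log e}+5,\ 440\gamma\sqrt n\big\}.
\end{align*}
\end{lemma}

\begin{lemma}
\label{lem:cc}
For any $\epsilon\in(0,\frac12)$ and $k=\lceil\log(4/\epsilon)\rceil$,
\begin{align*}
CC_{priv}(EQ_n,\epsilon)\leq2\sqrt{kn}+O(k+\log n).
\end{align*}
\end{lemma}

Appendix~\ref{app:tight} derives Theorem~\ref{thm:tight} by comparing these bounds with those of Section~\ref{sec:lower}. Note that if $q=(1-\epsilon)/\epsilon$ is itself a prime power, the leading terms of Lemma~\ref{lem:rank} and Theorem~\ref{thm:lower} differ only by the factor $\sqrt{q/(q-1)}$.

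\section{Connection with Experimental Quantum Fingerprinting}
\label{sec:exp}

Table~\ref{tab} shows that the lower and upper bounds are already close at moderate input sizes.

\begin{table}[ht]
\centering
\begin{tabular}{c|r|r|r}
$n$ & Lower bound of \cite{AT16} & Theorem~\ref{thm:lower} (lower) & Lemma~\ref{lem:rank} (upper)\\
\hline
$10^4$ & $<21$ & $509$ & $568$\\
$10^6$ & $<204$ & $5097$ & $5202$\\
$10^8$ & $<2040$ & $50977$ & $51424$
\end{tabular}
\caption{Bounds on $IL(EQ_n,0.01)$, in bits. The last column uses $q=101$.}
\label{tab}
\end{table}

As an illustration, consider the protocol of Ref.~\cite{AL14} with transmissivity $0.3$, in the idealized case of perfect visibility and no dark counts. Use a binary code of length $6n$ and relative distance at least $1/4$, and a total mean photon number $N=31$ per player. The error is at most $e^{-0.3N/2}<0.01$. A state of $m$ modes with mean photon number $N$ has entropy at most $N\log(e(1+m/N))$, so the leakage is at most
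\begin{align}
\label{eq:qil}
62\log\big(e(1+6n/31)\big).
\end{align}
At $n=3\cdot10^4$ this is below $865$ bits, while by Theorem~\ref{thm:lower} every classical or hybrid protocol with error $0.01$ leaks more than $882$ bits. The earlier bound (\ref{eq:old}) is still below (\ref{eq:qil}) at $n=5\cdot10^7$.

The experiment of Ref.~\cite{GXY16}, with $\epsilon=2.6\cdot10^{-5}$, was compared with a classical lower bound of about $0.84\sqrt n$ and a classical protocol of cost $32\sqrt n$. At this error, Theorem~\ref{thm:lower} and Lemma~\ref{lem:cc} place both the optimal leakage and the optimal communication between $7.8\sqrt n$ and $8.5\sqrt n$ for large $n$.

\section{Conclusion}

We have found the order of the classical information leakage of equality for every input length and error probability, and its leading constant when the error vanishes subexponentially. At error $0.01$, the coefficient of $\sqrt n$ in the classical benchmark is now known to within $1\%$. We have not determined the exact coefficient for any fixed $\epsilon\in(0,\frac12)$. In particular, we do not know whether the protocol of Lemma~\ref{lem:rank} is asymptotically optimal when $\epsilon=1/(q+1)$.

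\appendix

\section{Proofs of Lemmata for the Lower Bound}
\label{app:lower}

\subsection{The hard distribution (Lemma~\ref{lem:prior})}

\begin{proof}
The function $\Phi(\mu)=H(\mu)-\lambda I_\mu(X;B)$ is continuous on the compact set of distributions on $S$. Let $\mu$ maximize it. Comparison with the uniform distribution on $S$ gives
\begin{align}
\label{eq:phi}
\Phi(\mu)\geq\log|S|-\lambda C_B(S).
\end{align}

For $x$ in the support of $\mu$, put $b_x=D(Q_x\|Q_\mu)$. This is nonnegative, and it is finite because $Q_\mu\geq\mu(x)Q_x$. On the same support, define
\begin{align*}
\nu(x)=\frac{2^{-\lambda b_x}}{Z},\qquad Z=\sum_{x:\,\mu(x)>0}2^{-\lambda b_x}.
\end{align*}
Apply (\ref{eq:ref}) with $Q=Q_\mu$, first to $\mu$ and then to $\nu$:
\begin{align*}
\Phi(\mu)&=H(\mu)-\lambda\sum_x\mu(x)b_x=\log Z-D(\mu\|\nu),\\
\Phi(\nu)&\geq H(\nu)-\lambda\sum_x\nu(x)b_x=\log Z.
\end{align*}
Since $\Phi(\mu)\geq\Phi(\nu)$, we get $\mu=\nu$ and $\Phi(\mu)=\log Z$. Thus $\mu(x)\leq1/Z=2^{-\Phi(\mu)}$ for all $x$, and (\ref{eq:phi}) gives the first claim.

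For the second claim, let $\mu_\alpha$ be the distribution of $X\sim\mu$ conditioned on $A=\alpha$. This is where we need $A$ to be classical. Conditioned on $X=x$ and $A=\alpha$, the register $B$ is still described by $Q_x$. Every $\mu_\alpha$ is a distribution on $S$, so by maximality
\begin{align*}
\Phi(\mu)\geq\sum_\alpha\Pr[A=\alpha]\,\Phi(\mu_\alpha)=H_\mu(X|A)-\lambda I_\mu(X;B|A).
\end{align*}
Rearranging,
\begin{align*}
\lambda\big(I_\mu(X;B)-I_\mu(X;B|A)\big)\leq I_\mu(X;A)\leq C_A(S).
\end{align*}
Finally, $I_\mu(A;B|X)=0$, so the chain rule gives
\begin{align*}
I_\mu(X;B)=I_\mu(XA;B)=I_\mu(A;B)+I_\mu(X;B|A).
\end{align*}
Hence $\lambda I_\mu(A;B)\leq C_A(S)$.
\end{proof}

\subsection{Correlation of the messages (Lemma~\ref{lem:test})}

\begin{proof}
The quantity $I_\mu(A;B)$ is the relative entropy between $\sum_x\mu(x)P_x\otimes Q_x$ and $P_\mu\otimes Q_\mu$. The referee accepts these with probabilities
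\begin{align*}
p=\sum_x\mu(x)\acc(x,x)\geq1-\epsilon,\qquad p'=\sum_{x,y}\mu(x)\mu(y)\acc(x,y).
\end{align*}
Since $\acc(x,y)-\epsilon$ is nonpositive for $x\neq y$ and positive for $x=y$,
\begin{align*}
p'-\epsilon\leq\sum_x\mu(x)^2\big(\acc(x,x)-\epsilon\big)\leq\eta(p-\epsilon).
\end{align*}
So $p'\leq\epsilon+\eta(p-\epsilon)\leq p$. By data processing, and because $d(p\|\cdot)$ decreases on $[0,p]$,
\begin{align*}
I_\mu(A;B)\geq d(p\|p')\geq d\big(p\,\|\,\epsilon+\eta(p-\epsilon)\big).
\end{align*}
As a function of $p$, the last expression is convex, by joint convexity of $d$. It is nonnegative and vanishes at $p=\epsilon$, so it is nondecreasing on $[\epsilon,1]$. Its value at $p=1-\epsilon$ is $\kappa_\eta(\epsilon)$.
\end{proof}

\subsection{The tradeoff (Lemma~\ref{lem:product})}

\begin{proof}
For (\ref{eq:product}), we may assume $\eta|S|>1$. Take any $b>C_B(S)$ and apply Lemma~\ref{lem:prior} with $\lambda=\log(\eta|S|)/b$. The resulting $\mu$ satisfies $\max_x\mu(x)\leq\eta$, so Lemma~\ref{lem:test} gives $C_A(S)\geq\lambda\kappa_\eta(\epsilon)$. Multiply by $b$ and let $b$ decrease to $C_B(S)$.

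Now let $\epsilon>0$. The convex function $w\mapsto d(1-\epsilon\|w)$ has derivative $-\frac{(1-2\epsilon)\log e}{\epsilon(1-\epsilon)}$ at $w=\epsilon$. Using its tangent there, and then (\ref{eq:pinsker}),
\begin{align*}
\kappa_\eta(\epsilon)\geq\kappa(\epsilon)-\frac{\eta(1-2\epsilon)^2\log e}{\epsilon(1-\epsilon)}
\geq\kappa(\epsilon)\Big(1-\frac{\eta}{2\epsilon(1-\epsilon)}\Big)
\geq\kappa(\epsilon)\Big(1-\frac\eta\epsilon\Big).
\end{align*}
Take $\eta=\epsilon/n$ and put $L=\log(\eta|S|)\leq n$. The right side of (\ref{eq:product2}) equals $\kappa(\epsilon)(L-1)$, so we may assume $L>0$. Then (\ref{eq:product}) gives
$C_A(S)C_B(S)\geq\kappa(\epsilon)(1-1/n)L\geq\kappa(\epsilon)(L-1)$.
\end{proof}

\subsection{Uniform inputs (Lemma~\ref{lem:unif})}

\begin{proof}
Let $P$ and $Q$ be the uniform averages of the $P_x$ and the $Q_x$, and put $a_x=D(P_x\|P)$ and $b_x=D(Q_x\|Q)$. The uniform average of $a_x+b_x$ is $J=IL(\Pi,\unif)$. We have $J>0$, since otherwise $\acc(x,y)$ would be constant.

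By Markov's inequality, at least $2^n/(n+1)$ strings satisfy $a_x+b_x<(n+1)J/n$. For each of them, $\lfloor na_x/J\rfloor\in\{0,\dots,n\}$. Hence at least $2^n/(n+1)^2$ of them share one value $j$ of this integer. Let $S$ be the set of these strings. For $x\in S$,
\begin{align*}
a_x\leq(j+1)J/n,\qquad b_x\leq(n+1-j)J/n.
\end{align*}
By (\ref{eq:ref}), the right sides bound $C_A(S)$ and $C_B(S)$, respectively. Their sum is $(n+2)J/n$.
\end{proof}

\section{Proofs of Lemmata for the Upper Bounds}
\label{app:upper}

\subsection{The bilinear protocol (Lemma~\ref{lem:rank})}

We use the following theorem of Delsarte~\cite{Del78} and Gabidulin~\cite{Gab85}. For integers $0\leq t<\min\{\ell,m\}$, there is a linear space of $\ell\times m$ matrices over $\F_q$, of dimension $\max\{\ell,m\}(\min\{\ell,m\}-t)$, whose nonzero elements all have rank at least $t+1$.

\medskip
\begin{proof}
Set
\begin{align*}
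k=\log q,\qquad p=\frac{(1-2\epsilon)q}{q-1},\qquad t=\Big\lceil\frac{\log n}{k}\Big\rceil,\qquad \sigma=q^{-t}\leq\frac1n.
\end{align*}
The assumption on $q$ is equivalent to $p\leq1-\epsilon$. Let
\begin{align*}
\ell=\big\lceil\sqrt{pn/k}\,\big\rceil+t,\qquad m=\big\lceil\sqrt{n/(pk)}\,\big\rceil+t.
\end{align*}
The space above has dimension at least $(\ell-t)(m-t)\geq n/k$. We can therefore assign to each $x\in\{0,1\}^n$ an $\ell\times m$ matrix $E_x$ so that $E_x-E_y$ has rank at least $t+1$ whenever $x\neq y$.

Bob picks $v\in\F_q^m$ uniformly and sends $(v,E_yv)$. Alice chooses one of four modes, independently of $x$, and announces it.
\begin{enumerate}
\item With probability $\epsilon$, she sends nothing more, and the referee rejects.
\item With probability $1-\epsilon-p$, she sends nothing more, and the referee accepts.
\item With probability $p(1-\sigma)$, she picks $u\in\F_q^\ell$ uniformly and sends $(u,u^TE_x)$. The referee accepts if and only if $(u^TE_x)v=u^T(E_yv)$.
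\item With probability $p\sigma$, she sends $x$. The referee accepts if and only if $E_xv=E_yv$.
\end{enumerate}
Clearly $\acc(x,x)=1-\epsilon$. For $x\neq y$, the vector $(E_x-E_y)v$ is zero with probability at most $q^{-t-1}=\sigma/q$. If it is nonzero, mode 3 accepts with probability $1/q$ and mode 4 rejects. Hence
\begin{align*}
\acc(x,y)\leq1-\epsilon-p+p\Big(\frac\sigma q+\frac{1-\sigma}{q}\Big)=1-\epsilon-p\,\frac{q-1}{q}=\epsilon.
\end{align*}

The mode and the vectors $u,v$ are independent of the inputs. Conditioning on them gives $C_A\leq pmk+\sigma n\leq pmk+1$ and $C_B\leq\ell k$. Both $pmk$ and $\ell k$ are at most $\sqrt{pkn}+(t+1)k$, and $(t+1)k\leq\log n+2k$. The lemma follows from (\ref{eq:sum}).
\end{proof}

\subsection{The noisy table protocol (Lemma~\ref{lem:table})}

\begin{proof}
The protocol has an integer parameter $k\geq4$ and a real parameter $\theta\in(0,1]$. Let $\Sigma$ be an alphabet of size $K=2^k$, and let $s=\lceil3n/(k-3)\rceil$. The fraction of words in $\Sigma^s$ that agree with a given word in at least $s/3$ positions is at most $2^sK^{-s/3}\leq2^{-n}$. A greedy choice thus gives a code $c:\{0,1\}^n\to\Sigma^s$ whose distinct codewords agree in fewer than $s/3$ positions. Put
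\begin{align*}
g=\frac{3\gamma}{\theta},\qquad p_0=\frac12-2\gamma-\frac{g(1-\theta)}{K},\qquad p_1=p_0+g.
\end{align*}
Our choices of parameters below ensure that $p_0,p_1\in(0,1)$.

Bob sends a table of independent bits $T(i,z)$, for $1\leq i\leq s$ and $z\in\Sigma$. The bit $T(i,z)$ has mean $p_1$ if $z=c_i(y)$, and mean $p_0$ otherwise. Alice sends a uniform index $i$ and a symbol $z$. With probability $\theta$ she takes $z=c_i(x)$, and otherwise she draws $z$ uniformly from $\Sigma$. The referee accepts if and only if $T(i,z)=1$.

If $c(x)$ and $c(y)$ agree in a fraction $\rho$ of the positions, then
\begin{align*}
\acc(x,y)=p_0+g\Big(\theta\rho+\frac{1-\theta}{K}\Big)=\frac12-2\gamma+3\gamma\rho.
\end{align*}
This equals $1/2+\gamma$ for $x=y$, and is at most $1/2-\gamma$ for $x\neq y$.

To bound the leakage, we apply (\ref{eq:ref}). For Bob, we compare with a table of independent bits of mean $p_0$. For Alice, we compare with the uniform distribution; by Jensen's inequality, the relative entropy given $i$ is at most $\log(K\sum_z\Pr[z|i,x]^2)$. We obtain
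\begin{align}
\label{eq:tablecost}
C_A\leq\log\big(1+\theta^2(K-1)\big),\qquad C_B\leq s\,d(p_1\|p_0).
\end{align}

First take $\theta=1$. Then $p_0=1/2-2\gamma$ and $p_1=1/2+\gamma$ lie in $[0.4,0.55]$. By (\ref{eq:taylor}), $\delta=d(p_1\|p_0)$ satisfies $\delta\leq\frac{75}{4}\gamma^2\log e<1$. With $k=3+\lceil\sqrt{3n\delta}\,\rceil$, we get
\begin{align*}
C_A+C_B\leq k+s\delta\leq2\sqrt{3n\delta}+4+\delta\leq15\gamma\sqrt{n\log e}+5.
\end{align*}
This is the first bound. It implies the second when $\gamma\sqrt n\geq1/20$.

If $\gamma\sqrt n<1/20$, take $k=4$ and $\theta^2=20\gamma\sqrt n$. Then $s=3n$ and $g^2=9\gamma/(20\sqrt n)\leq(0.15)^2$, so $p_0,p_1\in[0.39,0.65]$. By (\ref{eq:taylor}),
\begin{align*}
d(p_1\|p_0)\leq\frac{g^2\log e}{0.45}=\frac{\gamma\log e}{\sqrt n}.
\end{align*}
Now (\ref{eq:tablecost}) gives $C_A+C_B\leq(300+3)\gamma\sqrt n\log e\leq440\gamma\sqrt n$.
\end{proof}

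\subsection{Short messages (Lemma~\ref{lem:cc})}

\begin{proof}
Let $q=2^k$ and $m=\lceil\sqrt{n/k}\,\rceil$, and encode each $x$ injectively as an $m\times m$ matrix $E_x$ over $\F_q$. As in Newman's theorem~\cite{New91}, we draw the random vectors from a short fixed list. Choose $N=\lceil3qm\ln q\rceil$ independent uniform vectors in $\F_q^m$. By the Chernoff bound, a fixed nonzero vector is orthogonal to at least $2N/q$ of them with probability at most $e^{-N/(3q)}\leq q^{-m}$. By a union bound, there is a list in which every nonzero vector is orthogonal to at most a fraction $2/q$ of the entries.

Alice and Bob privately pick uniform entries $u$ and $v$ of this list. They send their indices, together with $u^TE_x$ and $E_yv$ respectively. The referee accepts if and only if $u^TE_xv=u^TE_yv$. Equal inputs are always accepted. If $x\neq y$, then $E_x-E_y$ has a nonzero row, so $(E_x-E_y)v=0$ with probability at most $2/q$. If this vector is nonzero, it is orthogonal to $u$ with probability at most $2/q$. The error is thus at most $4/q\leq\epsilon$. Each message has $mk+\lceil\log N\rceil\leq\sqrt{kn}+O(k+\log n)$ bits.
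\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}

We abbreviate $\kappa=\kappa(\epsilon)$ and $\kappa_\eta=\kappa_\eta(\epsilon)$.

\medskip
\begin{proof}[Proof of (a)]
Taking $S=\{0,1\}^n$ and $\eta=2^{-n/2}$ in (\ref{eq:product}) gives $IL(EQ_n,\epsilon)\geq\sqrt{2n\kappa_\eta}$. For the lower bound, it suffices to show that $\kappa_\eta=\Omega(\min\{\kappa,n\})$. By (\ref{eq:taylor}),
\begin{align*}
\kappa_\eta\geq2(1-\eta)^2(1-2\epsilon)^2\log e\geq0.24(1-2\epsilon)^2.
\end{align*}
If $\epsilon\geq1/4$, this is enough, since $\kappa\leq(1-2\epsilon)^2(\log e)/\epsilon\leq6(1-2\epsilon)^2$. If $\epsilon<1/4$, it gives $\kappa_\eta\geq0.06$. In that case put $M=\min\{\log(1/\epsilon),n/2\}$, which is at least $\frac12\min\{\kappa,n\}$. Since $\epsilon+\eta(1-2\epsilon)\leq2^{1-M}$ and $d(p\|w)\geq p\log(1/w)-1$, we also have $\kappa_\eta\geq\frac34(M-1)-1$. The two estimates together give $\kappa_\eta=\Omega(M)$.

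For the upper bound, the leakage is always at most $2n$, so we may assume $\kappa\leq n$, and in particular $\epsilon>0$. If $\gamma\leq1/20$, use Lemma~\ref{lem:table} and (\ref{eq:pinsker}). Otherwise $\kappa=\Omega(1)$, and the least power of two $q\geq(1-\epsilon)/\epsilon$ satisfies $1\leq\log q\leq1+10\kappa=O(\kappa)$. Lemma~\ref{lem:rank} then gives $O(\sqrt{\kappa n}+\log n+\kappa)=O(\sqrt{\kappa n})$.
\end{proof}

\begin{proof}[Proof of (b)]
Here $\kappa=(1+o(1))\log(1/\epsilon)$ and $\log(2n/\epsilon)=o(n)$, so Theorem~\ref{thm:lower} gives the lower bound on leakage. In Lemma~\ref{lem:cc}, $k=(1+o(1))\log(1/\epsilon)$ and $k+\log n=o(\sqrt{kn})$, which gives the upper bound on communication. Both claims follow, since $IL(EQ_n,\epsilon)\leq CC_{priv}(EQ_n,\epsilon)$.
\end{proof}

\begin{proof}[Proof of (c)]
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, let $R=\limsup_{n}IL(EQ_n,\epsilon)^2/(4\kappa n)$. There are three cases.
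\begin{itemize}
\item If $\gamma\leq1/20$, Lemma~\ref{lem:table} and (\ref{eq:pinsker}) give $R\leq225/32$.
\item If $\gamma>1/20$ and $\epsilon\geq1/3$, Lemma~\ref{lem:rank} with $q=2$ and (\ref{eq:pinsker}) give $R\leq4\gamma/\kappa\leq10/\log e<7$.
\item If $\epsilon<1/3$, choose $j\geq2$ with $2^{j-1}<(1-\epsilon)/\epsilon\leq2^j$. Lemma~\ref{lem:rank} with $q=2^j$ gives $R\leq\frac{q}{q-1}\cdot\frac{j}{j-1}\leq\frac83$.
\end{itemize}
In every case $\sqrt R<2.66$. Finally, at $\epsilon=0.01$ the coefficient of $\sqrt n$ in Theorem~\ref{thm:lower} is $2\sqrt{0.98\log99}=5.097\ldots$, and the coefficient in Lemma~\ref{lem:rank} with $q=101$ is $2\sqrt{0.9898\log101}=5.134\ldots$.
\end{proof}

\end{document}
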